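# The Price of Projection: Auxiliary Calls in Hypersafety Proofs over an Associative and Commutative Library

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logic for Hyper-triple Composition (LHC) derives hypersafety properties of a client from hyper-triples about its library. Its projection rule lets a proof use auxiliary runs, provided they terminate. We determine how many library calls these runs must make when the library is a pure, associative and commutative operation. A proof may assume every hyper-triple over at most $k\ge4$ calls that holds for all total operations of this kind. It may also project out a deterministic program that terminates whenever the operation is total.

Showing that two reductions of $n$ values agree then takes $\Theta(j\log(4n/j))$ auxiliary calls in the worst case, where $j=2n-2-k\ge1$. In particular, no such contract of bounded arity implies on its own that MapReduce is deterministic. For arbitrary valid goals about $N$ calls, with $k$ up to a small constant fraction of $N$, the worst case is $2^{\Theta(N)}$ auxiliary calls. It is $2^{2^{\Theta(N)}}$ if the auxiliary program is straight-line. The lower bounds are witnessed by libraries, so they hold for any sound logic given the same assumptions. They count calls, not proof steps.

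## 1 Introduction

A library contract often relates several calls. Relational program logics express such *hypersafety* properties as *hyper-triples*, which constrain a tuple of runs whenever all of them terminate. The number of runs is the *arity*. Writing $a\circ b$ for $\mathtt{op}(a,b)$, commutativity and associativity become:

$$a\circ b=b\circ a\quad\text{if both calls return,}\tag{Comm}$$

$$(a\circ b)\circ c=a\circ(b\circ c)\quad\text{if all four calls return.}\tag{Assoc}$$

D'Osualdo, Farzan and Dreyer [4] designed LHC to combine hyper-triples of different arities. Their motivating application is MapReduce, whose determinism one would like to derive from the determinism, commutativity and associativity of the reducer. These three hyper-triples are not enough.

**Example 1.1.** Let `op` return the following results, in either order of its arguments, and diverge on all other pairs:

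$$1\circ2=5,\quad 5\circ3=6,\quad 6\circ4=7,\qquad 3\circ4=8,\quad 2\circ8=9,\quad 1\circ9=10.$$

This library is deterministic and commutative. The four calls of (Assoc) all return only when $a=c$, and then the law follows from commutativity. Yet reducing $1,2,3,4$ from the left gives $7$, and from the right gives $10$.

LHC can repair the argument. Its *projection* rule admits auxiliary runs that are known to terminate. Here one extra call suffices: if $(1\circ2)\circ(3\circ4)$ returned, (Assoc) would equate it with both results. The case study in [4, Appendix D.2] proceeds in this way. It assumes that `op` terminates and uses seven auxiliary calls to rearrange a product of four values.

A compositional proof thus draws on two resources: the arity $k$ of the contract, and the number of auxiliary calls. We determine how they trade off. We grant the proof the strongest contract of arity $k\ge4$ that holds for all total associative and commutative operations. The auxiliary program must be deterministic and must terminate for every total operation.

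- **Reductions.** Two reductions of $n$ values make $2n-2$ calls. If $k$ falls short of this number by $j\ge1$, proving that they agree takes $\Theta(j\log(4n/j))$ auxiliary calls in the worst case. The first missing unit of arity costs $\Theta(\log n)$ calls, and any fixed arity costs $\Theta(n)$.
- **Arbitrary goals.** A valid goal about $N$ calls takes $2^{\Theta(N)}$ auxiliary calls in the worst case. If the auxiliary calls form a fixed list, as in the case study of [4], the worst case is $2^{2^{\Theta(N)}}$. Both bounds hold for all $k$ up to a small constant fraction of $N$.

One case remains open. For reductions at fixed arity, with a fixed list of auxiliary calls, our bounds are $\Omega(n)$ and $O(n\log n)$.

Section 2 explains the ideas and Section 3 fixes the model. Sections 4 and 5 prove the two results. Section 6 discusses their scope, and Sections 7 and 8 cover related and future work. Two constructions are deferred to the appendices.

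## 2 Overview

### 2.1 Projection as a Termination Assumption

When the postcondition $Q$ does not mention index $i$, projection takes the form

$$\frac{\vdash \mathrm{wp}\,(\mathbf t\cdot[i:A])\,\{Q\}\qquad \mathrm{proj}(A)}{\vdash \mathrm{wp}\,\mathbf t\,\{Q\}}.$$

The first premise says that $Q$ holds whenever the runs $\mathbf t$ and the auxiliary run $A$ terminate. It is to be proved from the contract. The second says that $A$ can terminate, and is to be proved from the termination of `op`.

For a lower bound, we take any $A$ that makes few calls and build a library that satisfies the contract but falsifies the first premise. No additional sound rule can then establish that premise.

### 2.2 Cycles Reduce Arity

Draw the calls of two reductions as vertices and their shared values as edges. Almost every vertex has degree three. Rearranging the calls along a cycle lets a proof remove two calls from the goal. Every such graph has $t$ independent cycles on $O(t\log(4n/t))$ vertices, which gives the upper bound.

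For the lower bound, read each call as a linear equation. All $2n-2$ equations together force the results to agree. An adversary behaves as if one equation failed, without deciding which. If the graph expands, a few auxiliary calls can exclude only a small region. If small regions also have few cycles, those calls save little arity.

### 2.3 Two Counters Defeat Doubling

Mayr and Meyer [10] showed that consequences of $N$ equations can require products with doubly exponentially many factors. This suggests only an exponential number of calls, since repeated doubling computes a power with $E$ factors in $O(\log E)$ calls.

We obtain the second exponential from two counters that advance together, with periods $E$ and $E+1$. An intermediate result that supports a long advance must determine the position of both counters. It is therefore useful at only one place in their joint cycle, and a fixed list of calls needs many such results.

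## 3 Preliminaries

Logarithms are to base two.

### 3.1 Libraries and Contracts

A *library* is a partial computable function $\circ:\mathbb Z^2\rightharpoonup\mathbb Z$. Libraries are thus deterministic and free of side effects. Our lower bounds remain valid if more implementations are admitted.

A *call* is a triple $(a,b,c)$ with $a\circ b=c$. A finite set of calls is a *table*, and the integers in it are its *values*. Every table is itself a library, which diverges on all other arguments.

**Definition 3.1 (Contracts).** A table is *consistent* if some total, associative and commutative library contains it. The contract $\mathrm{AC}_k$ is the $k$-ary hyper-triple stating that any $k$ calls are consistent. The contract $\mathrm{Basic}$ consists of (Comm) and (Assoc).

Consider a hyper-triple with at most $k$ components, each a single call, whose assertions do not mention `op`. If it holds for all total associative and commutative libraries, then $\mathrm{AC}_k$ implies it: a consistent counterexample would extend to a total one. In particular, $\mathrm{AC}_k$ implies Basic for $k\ge4$.

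A *word* is a nonempty finite multiset of letters, written additively. A rule $\alpha\leftrightarrow\beta$ replaces $\alpha+z$ by $\beta+z$, or conversely, where $z$ may be empty. A *path* is a sequence of rule applications. We write $w\equiv w'$ if a path joins $w$ and $w'$. We use one published result.

**Theorem 3.2 (Mayr and Meyer [10], using Hermann's degree bound).** *Given $v$ letters and $r\ge1$ rules whose sides have length at most two, equivalent words of length at most $\ell$ are joined by a path whose words have length at most $\ell+(2r)^{2^{O(v)}}$. In particular, $\equiv$ is decidable.*

A table defines such a system. Its values are the letters, and each call $(a,b,c)$ gives the rule $a+b\leftrightarrow c$, where $+$ is multiset union.

**Lemma 3.3.** *A table is consistent if and only if no two distinct values are equivalent.*

*Proof.* In a total extension, equivalent words have the same product. Conversely, add one unused letter. The classes of words form an infinite commutative semigroup with decidable equality. If distinct values lie in distinct classes, some computable bijection from the classes to $\mathbb Z$ sends the class of each value to that value. Transport the operation along it. ∎

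### 3.2 Goals and Auxiliary Programs

A *goal* consists of inputs, a list of $N$ calls, and a postcondition on the inputs and results. Each argument of a call is an input or an earlier result. In the indirect style of [4], this is a hyper-triple of arity $N$. A goal is *valid* if it holds for all total associative and commutative libraries.

**Definition 3.4 (Auxiliary programs).** An *auxiliary program of cost $m$* is a deterministic program that receives the inputs and results of a goal. With any total library, lawful or not, it halts after at most $m$ calls. It is *straight-line* if it is a fixed list of calls whose arguments are received values or earlier results.

The program *settles* the goal from a contract if the postcondition holds whenever the library satisfies the contract and all calls of the goal and the program return.

The halting condition makes the program projectable from the termination of `op` alone. Settling the goal is the other premise of the rule in Section 2.1.

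## 4 Reductions

A *schedule* is a binary tree whose leaves are the $n$ inputs, in any order. Each internal node makes one call. A *left fold* is a schedule in which every right child is a leaf. The goal $\mathrm{Agree}(S,T)$ states that schedules $S$ and $T$ return the same value.

**Theorem 4.1.** *Let $n$ be sufficiently large, let $4\le k<2n-2$, and put $j=2n-2-k$.*

*(a) Every goal $\mathrm{Agree}(S,T)$ on $n$ inputs can be settled from $\mathrm{AC}_k$ at cost $O(j\log(4n/j))$. For each fixed $\eta>0$, a straight-line program achieves this when $k\ge n^\eta$, with a constant depending on $\eta$.*

*(b) There are two left folds, independent of $k$, for which every auxiliary program that settles the goal from $\mathrm{AC}_k$ has cost $\Omega(j\log(4n/j))$.*

For $k\ge2n-2$, no auxiliary call is needed.

### 4.1 Rearranging a Schedule

A *move* swaps the children of a node or performs a tree rotation. Suppose the calls of a schedule have been made. A move needs at most two new calls. Under Basic, if they return, the value at the affected node is unchanged, so the calls above it need not be repeated.

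**Lemma 4.2.** *Assume Basic. Let $S$ and $T$ be schedules over the same $s$ operands, whose calls have been made.*

*(a) For any nonempty proper subset $X$ of the operands, $O(s)$ moves turn $S$ into a schedule whose root separates $X$ from the other operands.*

*(b) Some auxiliary program of cost $O(s)$ returns only if $S$ and $T$ have the same value.*

*Proof.* For (a), work from the leaves upwards, separating each subtree into its part in $X$ and its part outside $X$. Each node requires rearranging at most four subtrees, which takes $O(1)$ moves.

For (b), stop if the values are equal. Otherwise split the operands into halves and apply (a) to both schedules. Recurse on a half whose two values differ, and stop if there is none. The costs form a geometric series.

Under Basic, unequal values always yield an unequal half. If all calls returned, the recursion would reach a single operand with two different values, which is impossible. ∎

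Recursing on both halves instead gives a straight-line program of cost $O(s\log s)$.

### 4.2 The Upper Bound

Let $G$ be the multigraph whose vertices are the calls of $S$ and $T$. Each intermediate result joins the call that produces it to the call that consumes it. Each input joins its two consumers. The two roots have degree two, and all other vertices have degree three. The *cycle rank* of a connected graph is its number of edges minus its number of vertices plus one.

**Lemma 4.3.** *If $4\le4t\le2n-2$, then $G$ has a connected subgraph of cycle rank $t$ with $O(t\log(2n/t))$ vertices.*

*Proof.* Choose a connected set $B_0$ of $4t$ vertices, and let $B_d$ contain the vertices within distance $d$ of it. If $B_d$ induces cycle rank $\beta<t$, the number of edges leaving it is at least

$$3|B_d|-2-2(|B_d|-1+\beta)\ \ge\ |B_d|/2.$$

Hence $|B_{d+1}|\ge\frac76|B_d|$. The rank therefore reaches $t$ at some $d=O(\log(2n/t))$.

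Extend a spanning tree of $B_0$ to $B_d$ by breadth-first search. Keep the tree on $B_0$, any $t$ non-tree edges, and the tree paths from their endpoints to $B_0$. ∎

*Proof of Theorem 4.1(a).* Put $t=\lceil j/2\rceil$. If $4t>2n-2$, use Lemma 4.2(b). Otherwise take the subgraph $H$ of Lemma 4.3, and let $L$ be the set of inputs among its edges. Deleting these edges leaves $p$ trees in $S$ and $q$ trees in $T$. Each meets $L$, and

$$t=|L|-p-q+1.$$

Each of these trees is a schedule over its own operands. Use Lemma 4.2(a), where necessary, to gather its operands from $L$ into one subtree. This costs $O(|H|)$ calls and gives schedules $S'$ and $T'$ with unchanged values.

Fold the values of the $p$ gathered subtrees of $S'$ to obtain $\sigma$. Fold the $q$ corresponding values of $T'$ to obtain $\tau$. Both are values of schedules over $L$, so Lemma 4.2(b) ensures $\sigma=\tau$ at cost $O(|L|)$.

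Now take the calls of these two folds, together with the calls of $S'$ and $T'$ outside the gathered subtrees. Their number is at most

$$(p-1)+(q-1)+(n-1-|L|+p)+(n-1-|L|+q)=2n-2-2t\le k.$$

They therefore extend to a total associative and commutative library. There, $S'$ computes the product of $\sigma$ and the inputs outside $L$, and $T'$ computes the same product with $\tau$. So the results agree.

For the straight-line claim, first let $j$ be at most a sufficiently small constant times $n$. Then $2|L|-2\le k$, so the contract itself gives $\sigma=\tau$. This removes the only branching step.

For larger $j$, it suffices to give a straight-line program of cost $O(n\log n/\log k)$ when $k\ge8$. Put $b=\lfloor k/4\rfloor$ and rotate both schedules into left folds, using $O(n)$ moves. Colour the inputs evenly with $b$ colours. For each fold, compute its $b$ single-colour subfolds. After every $b$ inputs, and at the end, compute a *checkpoint*: the fold, in colour order, of the current values of the nonempty subfolds.

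Each checkpoint equals the corresponding prefix of the original fold. Indeed, the inductive step involves two checkpoints and the calls between them, which number at most $4b\le k$. It remains to equate the two subfolds of each colour, which we do recursively. Folds with at most $b$ inputs agree by the contract. There are $O(\log n/\log k)$ levels, each of cost $O(n)$. ∎

### 4.3 The Lower Bound

Put $h=n-1$. Let $S$ fold $x_0,x_1,\dots,x_h$, with calls $p_1,\dots,p_h$. Let $T$ fold $x_0,x_{\pi(1)},\dots,x_{\pi(h)}$, with calls $q_1,\dots,q_h$.

Add to $G$ an *output edge* $p_hq_h$, which carries both final results. We obtain a cubic graph on a set $V$ of $2h$ vertices. It consists of the cycle $p_1\cdots p_hq_h\cdots q_1$ and the chords $p_{\pi(i)}q_i$. Write $\partial U$ for the set of edges leaving $U$.

**Lemma 4.4.** *Let $\alpha=2^{-57}$. There is $\varepsilon>0$ such that, for all large $h$, some $\pi$ satisfies the following for every nonempty $U\subseteq V$:*

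1. *If $|U|\le\alpha h$, then $|\partial U|\ge|U|+2-28|U|/\log\frac{h}{2|U|}$.*
2. *If $|U|\le h$, then $|\partial U|\ge\max(3,\varepsilon|U|)$.*

The proof is in Appendix A. Fix this $\pi$ and an auxiliary program of cost $m$. We answer the calls of the goal so that its inputs and results are all distinct. We call these integers the *goal values*. In particular, the postcondition fails.

**The adversary.** Work in the rational vector space with a basis vector $[a]$ for each integer $a$. For a call $\gamma=(a,b,c)$, put $\rho_\gamma=[c]-[a]-[b]$, reversing the sign for the calls $q_i$. For $f:V\to\mathbb Q$, put

$$\delta f=\sum_{v\in V}f(v)\rho_v.$$

In $\delta f$, the value on a non-output edge $vv'$ has coefficient $\pm(f(v)-f(v'))$. The final results have coefficients $f(p_h)$ and $-f(q_h)$. Call a vector *small* if it equals $\delta f$ for some $f$ that vanishes on more than $h$ vertices.

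The adversary keeps a vector $\nu(a)$ for each integer seen so far, and we extend $\nu$ linearly. It sets $\nu(a)=[a]$ for goal values and for integers first seen as arguments. It answers a call on $(a,b)$ as follows.

- If the call was made before, it repeats the answer.
- Otherwise, if $\nu(c)-\nu(a)-\nu(b)$ is small for some seen $c$, it returns such a $c$.
- Otherwise, it returns a fresh integer $c$ and sets $\nu(c)=\nu(a)+\nu(b)$.

Thus $\nu(\rho_\gamma)$ is small for every new auxiliary call $\gamma$. Moreover,

$$\nu(c)-\nu(c')\text{ is not small for distinct seen integers }c,c'.\tag{1}$$

For goal values, a counterexample would give a function $f$ whose nonempty support has fewer than $h$ vertices and at most two boundary edges. Lemma 4.4(2) excludes this. The adversary's choices preserve (1).

**Lemma 4.5.** *Suppose $u=(3m+3)/\varepsilon\le\alpha h$. Let $\Gamma$ be a set of the calls made, such that the vectors $\rho_\gamma$, $\gamma\in\Gamma$, span $[c]-[c']$ for some $c\ne c'$. Then*

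$$|\Gamma|\ \ge\ 2h-\frac{28u}{\log(h/2u)}.$$

*Proof.* Take $\Gamma$ minimal. Its vectors are then independent, and $[c]-[c']=\sum_{\gamma\in\Gamma}\lambda_\gamma\rho_\gamma$ with every $\lambda_\gamma\ne0$.

*A large component.* Delete the output edge, any edges carrying $c$ or $c'$, and all edges carrying an argument or result of an auxiliary call. At most $3m+3$ edges are deleted.

By Lemma 4.4(2), any union of components with at most $h$ vertices has at most $u$ vertices. Some component $D$ has more than $h$ vertices. Otherwise, adding components one at a time would produce a union of size in $(u,2u]$, and $2u\le h$. Hence $W=V\setminus D$ has at most $u$ vertices.

*All of $D$ belongs to $\Gamma$.* For an auxiliary call $\gamma$ outside $V$, write $\nu(\rho_\gamma)=\delta f_\gamma$, where $f_\gamma$ vanishes on more than $h$ vertices. Every goal value in this vector lies on a deleted edge. So $f_\gamma$ is constant on $D$, and therefore zero on $D$.

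Applying $\nu$ to the linear combination gives $\nu(c)-\nu(c')=\delta f$, where $f(v)=\lambda_v$ for $v\in D$, reading $\lambda_v=0$ outside $\Gamma$. The goal values in this vector also lie on deleted edges, so $f$ is constant on $D$. By (1), the constant is nonzero. Thus all calls of $D$ occur in $\Gamma$, with the same coefficient.

*Counting the other calls.* Put $g=|\Gamma\setminus D|$. Let $\mathcal F$ consist of $[c]-[c']$ and the vectors $\rho_\gamma$ for $\gamma\in\Gamma\setminus D$. By minimality, these $g+1$ vectors are independent. Some combination of them, with all coefficients nonzero, equals $\delta\mathbf 1_D$.

Let $R$ be the support of $\delta\mathbf 1_D$. Suppose that $s$ values outside $R$ have a nonzero coefficient in some member of $\mathcal F$. Each must occur in at least two members in order to cancel. Counting nonzero coefficients gives

$$3g+2\ge|R|+2s.$$

The subspace $Y$ of $\operatorname{span}\mathcal F$ supported on $R$ has dimension at least $g+1-s$. Consequently,

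$$g\ge|R|-2\dim Y.\tag{2}$$

Every $y\in Y$ satisfies $y=\nu(y)$, so $y=\delta f'$ for some $f'$. Because $y$ is supported on $R$, the function $f'$ is constant on $D$. Let $\kappa$ be the number of components that $W$ induces in the full cubic graph. On a component containing $p_h$ or $q_h$, the function $f'$ is zero. On every other component it is constant. There are two cases.

- If $p_h,q_h\in D$, then $|R|=|\partial W|+2$ and $\dim Y\le\kappa+1$.
- Otherwise, $|R|=|\partial W|$ and $\dim Y\le\kappa$.

In both cases, (2) gives $g\ge|\partial W|-2\kappa$. Summing Lemma 4.4(1) over the components of $W$ gives $g\ge|W|-28u/\log(h/2u)$. Adding $|D|$ completes the proof. ∎

*Proof of Theorem 4.1(b).* The adversary's answers extend to a total library, so the program halts within $m$ calls. Regard the table of all calls made as a library. If the program settles the goal, this table violates $\mathrm{AC}_k$. By Lemma 3.3, at most $k=2h-j$ of its calls then span some $[c]-[c']$ with $c\ne c'$.

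If $u>\alpha h$, then $m=\Omega(n)$, which suffices. Otherwise, Lemma 4.5 gives

$$y:=u/j\ \ge\ \tfrac1{28}\log(h/2u)\ \ge\ 2.$$

Hence $\log(4n/j)\le3+\log(h/2u)+\log(2y)\le31y$. So $u\ge j\log(4n/j)/31$. This quantity tends to infinity with $n$, uniformly in $j$, and $m=\varepsilon u/3-1$. ∎

## 5 Arbitrary Goals

Indirect-style postconditions may assume that some results coincide. This makes valid goals much more expensive.

**Theorem 5.1.** *There is a constant $c>0$ such that the following hold for all sufficiently large $N$.*

*(a) Every valid goal with at most $N$ calls can be settled from Basic at cost $2^{O(N)}$, and by a straight-line program at cost $2^{2^{O(N)}}$.*

*(b) Some valid goal with at most $N$ calls requires cost $2^{\Omega(N)}$ from $\mathrm{AC}_k$, for every $4\le k\le cN$. For straight-line programs it requires cost $2^{2^{\Omega(N)}}$. Its postcondition says that a conjunction of equalities implies an equality.*

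### 5.1 The Upper Bounds

**Lemma 5.2 (Audit).** *Assume Basic. Some auxiliary program of cost $2^{O(N)}$, given $N$ calls, returns only if they are consistent. So does some straight-line program of cost $2^{2^{O(N)}}$.*

*Proof.* If the calls are inconsistent, a path joins two distinct values. By Theorem 3.2, its words can be taken to have length at most $M=2^{2^{O(N)}}$.

*The straight-line program.* Use the $3N$ arguments and results as letters. For each word $w$ of length at most $M$, compute a fixed left fold $\langle w\rangle$. Also call $\langle w\rangle\circ\langle w'\rangle$ whenever $|w|+|w'|\le M$. This takes $(M+1)^{O(N)}$ calls.

Suppose all calls return. By induction on $|w|\le M$, every schedule over $w$ returns $\langle w\rangle$. Indeed, its two subtrees return their designated values, so its root call is on the list. Any two schedules over $w$ are connected by moves, so they have the same value. It follows that every rule preserves $\langle w\rangle$, and the path cannot exist.

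*The branching program.* Decide consistency without calling the library, and stop if it holds. Otherwise find a path as above with no repeated word. It has at most $(M+1)^{3N}$ steps.

For each value $a$, compute $a^{(0)}=a$ and $a^{(r+1)}=a^{(r)}\circ a^{(r)}$ for $r<\log M$. Now let $\langle w\rangle$ be the fold, in a fixed order, of the powers selected by the binary digits of the multiplicities in $w$. Computing it takes $O(N\log M)$ calls.

We can ensure $\langle w+a\rangle=\langle w\rangle\circ a$ at the same cost. Suppose the multiplicity of $a$ in $w$ ends in exactly $r$ binary ones. The left fold of $a,a^{(0)},\dots,a^{(r-1)}$ computes $a^{(r)}$ using only the doubling calls. Both sides are therefore schedules over the same operands, and Lemma 4.2(b) applies.

The ends of the path have different values. Binary search finds adjacent words $w+a+b$ and $w+d$ with different values, where $a\circ b=d$ is a given call. Apply the preceding check three times. If all calls return, (Assoc) gives

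$$\langle w+a+b\rangle=(\langle w\rangle\circ a)\circ b=\langle w\rangle\circ d=\langle w+d\rangle,$$

a contradiction. If $w$ is empty, one check gives $\langle a+b\rangle=d$. The total cost is $O(N^2\log^2M)=2^{O(N)}$. ∎

A valid goal holds whenever its calls are consistent, so Theorem 5.1(a) follows.

### 5.2 The Hard Goal

Fix $i$ and put $E=2^{2^i}$. Our letters are the *states* $\mathsf{begin},\mathsf{run},\mathsf{end}$ and the *counters* $u,\bar u,v,\bar v,d$. There is one ordinary rule and there are four *macro rules*:

$$\begin{aligned}
\mathsf{run}+\bar u+\bar v&\leftrightarrow\mathsf{run}+u+v&&\text{(step)}\\
\mathsf{begin}&\leftrightarrow\mathsf{run}+E\bar u+(E+1)\bar v&&\text{(start)}\\
\mathsf{run}+Eu&\leftrightarrow\mathsf{run}+E\bar u&&\text{(reset }u)\\
\mathsf{run}+(E+1)v&\leftrightarrow\mathsf{run}+(E+1)\bar v+d&&\text{(reset }v)\\
\mathsf{run}+E\bar u+(E+1)\bar v+Ed&\leftrightarrow\mathsf{end}&&\text{(stop)}
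\end{aligned}$$

The macro rules are too long to write into a goal, so we simulate them. Appendix B proves the following lemma.

**Lemma 5.3.** *The macro rules can be replaced by $O(i)$ rules of bounded length, using $O(i)$ new internal letters. Each side of each rule contains exactly one state, and the following hold.*

1. *Every application of a macro rule is simulated by a path of the new rules.*
2. *Let a path of the new rules start at a word with one state and no internal letters, and stop at the next word whose state is not internal. Its effect is either nothing or one application of a macro rule. Its first and last rules determine which.*

From now on, $\equiv$ refers to (step) and these new rules. The goal has one input for each letter and computes left folds of both sides of every rule. Its postcondition says: if the two sides agree for every rule, then the inputs $\mathsf{begin}$ and $\mathsf{end}$ are equal. The goal makes $O(i)$ calls.

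Put $P=E(E+1)$. Starting from $\mathsf{begin}$, we can make $P$ steps, reset each counter whenever it is full, and then stop. Hence $\mathsf{begin}\equiv\mathsf{end}$, and the goal is valid.

**Positions.** Call a word *reachable* if it is equivalent to $\mathsf{begin}$. Along a path from $\mathsf{begin}$, let $t$ count forward uses of (step) minus backward uses. By Lemma 5.3 and induction, every word with state $\mathsf{run}$ has no internal letters and satisfies

$$\#u+\#\bar u=E,\quad \#v+\#\bar v=E+1,\quad t=(E+1)\#d+\#v,\quad t\equiv\#u\pmod E.\tag{3}$$

In this induction, a visit to state $\mathsf{begin}$ or $\mathsf{end}$ can only lead back to the preceding $\mathsf{run}$ word.

By (3), a closed path at $\mathsf{begin}$ has $t=0$. Every reachable word $w$ therefore has a well-defined position $\mathrm{pos}(w)=t$. We have $\mathrm{pos}(\mathsf{begin})=0$ and $\mathrm{pos}(\mathsf{end})=P$.

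Call $w$ *live* if $w+z$ is reachable for some possibly empty *context* $z$, and *dead* otherwise. Equivalent words have the same contexts. For live $w\equiv w'$, the difference

$$\Delta(w,w')=\mathrm{pos}(w'+z)-\mathrm{pos}(w+z)$$

is the net number of steps on any path between them, so it does not depend on $z$. A live word is *mobile* if its equivalence class contains two words with $|\Delta|>E+1$.

**Lemma 5.4.** *For mobile $w$, the residue of $\mathrm{pos}(w+z)$ modulo $P$ is the same for all contexts $z$.*

We call this residue the *phase* of $w$.

*Proof.* Take a path from $w$ through two words with $|\Delta|>E+1$, and add a context to it. Without a reset of $u$, the net number of steps between two $\mathsf{run}$ words equals the change in $\#u$. By (3), this is at most $E$ in absolute value. Without a reset of $v$, the corresponding bound is $E+1$. So the path completes both resets.

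By (3), these resets occur at positions divisible by $E$ and $E+1$, respectively. By Lemma 5.3(2), their places in the path do not depend on the context. This fixes $\mathrm{pos}(w+z)$ modulo both $E$ and $E+1$. ∎

### 5.3 The Lower Bounds

**Lemma 5.5.** *Let $\mathcal W_0$ be a finite set of words containing every letter and both sides of every rule. Let $\mathcal W$ consist of all sums of one, two or three of its members. If $|\mathcal W|<E$, there is an equivalence relation $\sim$ on $\mathcal W$ such that:*

1. *The two sides of every rule are related, and all dead words are related.*
2. *$\mathsf{begin}\not\sim\mathsf{end}$.*
3. *Setting $[w]\circ[w']=[w+w']$ for $w,w'\in\mathcal W_0$ defines a partial operation on the classes that satisfies Basic.*

*Proof.* Split the residues modulo $P$ into $E$ intervals of length $E+1$. Some interval contains the phase of no mobile word of $\mathcal W$. Call an integer *forbidden* if its residue lies in that interval.

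Put $w\sim w'$ if both words are dead. For live words, put $w\sim w'$ if $w\equiv w'$ and one of the following holds:

- the words are not mobile;
- the words are mobile, and no forbidden integer lies between $\mathrm{pos}(w+z)$ and $\mathrm{pos}(w'+z)$.

By Lemma 5.4, the second condition does not depend on $z$. The relation is an equivalence. It satisfies claim 2, because $\mathsf{begin}$ and $\mathsf{end}$ are mobile and lie a full period apart.

Mobile words of $\mathcal W$ avoid forbidden positions, and crossing a forbidden interval takes at least $E+2$ steps. So for live $w,w'\in\mathcal W$,

$$w\equiv w'\ \text{ and }\ |\Delta(w,w')|\le E+1\quad\text{imply}\quad w\sim w'.\tag{4}$$

This gives claim 1.

Next suppose $w\sim w'$ and $w+x,w'+x\in\mathcal W$. We show that $w+x\sim w'+x$. If either sum is dead, both are. Otherwise $w$ and $w'$ are live and equivalent. If they are not mobile, (4) applies to the sums. If they are mobile, take a context $z$ of $w+x$ and use $x+z$ as the context of $w$.

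The operation in claim 3 is therefore well defined and commutative. For associativity, suppose $x\sim w_1+w_2$ and $y\sim w_2+w_3$, with all five words in $\mathcal W_0$. Then $x+w_3\sim w_1+w_2+w_3\sim w_1+y$. ∎

*Proof of Theorem 5.1(b).* First suppose that a program of cost $m$ settles the goal from Basic.

*Straight-line programs.* Each input and each call denotes a word: the multiset of inputs it combines. Let $\mathcal W_0$ consist of these $m+O(i)$ words. If $|\mathcal W|<E$, encode the classes of Lemma 5.5 by integers, and give each input the code of its class. In the resulting finite library, Basic holds, all calls return, and the postcondition fails. Hence $3(m+O(i))^3\ge E$, so $m=2^{\Omega(2^i)}$.

*Arbitrary programs.* Let the constant $\ell\ge2$ bound the sides of the rules. Let $\mathcal W_0$ contain all words of length at most $\ell2^m$. Then $|\mathcal W|\le2^{O(i(m+1))}$.

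If $|\mathcal W|<E$, answer calls using Lemma 5.5. Give each class a fresh integer code when it is first needed as an input or result. Assign any integer first seen as an argument to the dead class, which contains $\mathsf{begin}+\mathsf{begin}$. The class of the $r$th auxiliary result contains a word of length at most $\ell2^r$, so all calls can be answered. Each result is the code of the product of the argument classes, so the table satisfies Basic. The postcondition again fails. Hence $|\mathcal W|\ge E$, and $m=\Omega(2^i/i)$.

*Stronger contracts.* Now let $A$ settle the goal from $\mathrm{AC}_k$ at cost $m$. After running $A$, look for an inconsistent set of at most $k$ calls among those of $A$ and the goal. If there is one, audit it using Lemma 5.2.

If this extended program returns under Basic, there was no such set. The table of calls of $A$ and the goal then satisfies $\mathrm{AC}_k$, so the postcondition holds. Thus the goal is settled from Basic at cost $m+2^{O(k)}$.

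If $A$ is straight-line, audit every $k$-tuple of calls instead. The result is straight-line and costs $m+(m+O(i))^k\,2^{2^{O(k)}}$.

Choose $i=\Theta(N)$ so that the goal has at most $N$ calls. For $k\le cN$ with $c$ sufficiently small, the bounds for Basic give $m=2^{\Omega(N)}$ and $m=2^{2^{\Omega(N)}}$, respectively. ∎

## 6 Discussion

### 6.1 Calls and Derivations

The bounds measure how many terminating calls a proof relies on. They do not bound the size of LHC derivations, since a loop or a quantified lemma can describe many calls briefly. The upper bounds establish semantic entailments. We do not claim that every LHC derivation can be put in the form of Section 2.1.

The results do constrain one natural route to automation. A tool could add auxiliary calls as components and pass the enlarged goal to a prover of fixed arity, such as that of [15]. By Theorem 5.1, this strategy needs doubly exponential arity in the worst case, however well it chooses the calls.

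### 6.2 Stronger Laws

Theorem 4.1(b) survives the addition of laws such as cancellation. For a program below the bound, Lemma 4.5 shows that no $k$ calls span a difference of distinct values. Some integer-valued linear map therefore annihilates their vectors and separates their values. Extend its restriction to those values to a permutation $\sigma$ of $\mathbb Z$ that moves finitely many points. The $k$ calls then agree with

$$a\circ b=\sigma^{-1}(\sigma(a)+\sigma(b)).$$

So the contract may include every hyper-triple over $k$ calls that holds for all such relabellings of integer addition.

### 6.3 One Unit of Arity

Regard $\mathrm{AC}_N$ as a goal, and let $g(N)$ be the least cost of settling it from $\mathrm{AC}_{N-1}$.

**Corollary 6.1.** *There is $c'>0$ such that $g(N)\ge2^{c'N}$ for infinitely many $N$.*

*Proof.* Given $N$ inconsistent calls, run an optimal program. If it returns, the calls made so far include an inconsistent set of at most $N-1$ calls. Repeat with that set. This settles $\mathrm{AC}_N$, and hence every valid goal with $N$ calls, from $\mathrm{AC}_4$ at cost $g(5)+\dots+g(N)$. By Theorem 5.1(b), this sum is $2^{\Omega(N)}$. ∎

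## 7 Related Work

**Relational logics.** Benton's logic [1] supports transitivity by requiring related programs to terminate together. LHC [4] isolates the termination requirement in its projection rule. Gladshtein et al. [7] let the arity depend on the input. Dardinier, Martinček and Müller [3] support auxiliary programs together with arbitrary quantifier alternation, and prove relative completeness. These works supply proof principles. We know of no earlier bounds on the auxiliary calls that those principles require.

**Partial algebras.** The phenomenon in Example 1.1 is classical. Mal'cev [9] and Olver [11] studied local groups in which three-fold associativity does not extend to longer products. Lemma 3.3 is an instance of Evans's connection between embeddability and word problems [6]. Theorem 4.1 adds a tight quantitative trade-off against all laws of a given arity.

**Proof complexity.** Hiding a false equation in an expander is the idea behind lower bounds for Tseitin formulas [17]. Our adversary must also handle newly created values, and the count in Lemma 4.5 is precise enough to detect the loss of a single call. Binary search through a proof is familiar from the games of Pudlák and Buss [12]. Straight-line cost is a form of Herbrand complexity, for which Statman [16] proved large lower bounds in a different theory.

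**Commutative semigroups.** Mayr and Meyer [10] proved doubly exponential bounds on the lengths of intermediate words, and exponential-space completeness of the word problem. Appendix B adapts their squaring construction, which follows Lipton [8]. Their bounds do not give an unconditional doubly exponential bound on calls, because calls can share results. Lemmas 5.4 and 5.5 provide that step. The two counters resemble examples in which interleaving compressible strings destroys compressibility [2].

**Rewriting and saturation.** Sleator, Tarjan and Thurston [14] showed that transforming one schedule into another can take $\Theta(n\log n)$ moves. That bound counts repeated moves, whereas an auxiliary call can be reused freely. Rosin, Ullrich and Hack [13] count the nodes of a fully saturated e-graph for a sum. Our bounds concern the smallest sufficient set of calls.

## 8 Conclusion and Future Work

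For associative and commutative libraries, no contract of bounded arity replaces termination assumptions. We determined how many auxiliary calls are needed, both for reductions and for arbitrary valid goals.

The main remaining question is whether two reductions of $n$ values can always be related from Basic by a straight-line program of cost $O(n)$. A negative answer would extend the lower bound of [14], at least in part, to proofs with sharing. It would also be useful to know the worst case for unconditional equalities between programs that reuse intermediate results.

## References

1. N. Benton. Simple relational correctness proofs for static analyses and program transformations. POPL, 2004.
2. A. Bertoni, C. Choffrut, R. Radicioni. Literal shuffle of compressed words. IFIP TCS, 2008.
3. T. Dardinier, M. Martinček, P. Müller. Hyper Hoare Logic, relationally. arXiv:2612.08364, 2026.
4. E. D'Osualdo, A. Farzan, D. Dreyer. Proving hypersafety compositionally. PACMPL 6 (OOPSLA2), 2022. Extended version: arXiv:2209.07448.
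5. P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle 12, 1963.
6. T. Evans. Embeddability and the word problem. J. London Math. Soc. 28, 1953.
7. V. Gladshtein, Q. Zhao, W. Ahrens, S. Amarasinghe, I. Sergey. Mechanised hypersafety proofs about structured data. PLDI, 2024.
8. R. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
9. A. Mal'cev. Sur les groupes topologiques locaux et complets. Doklady Akad. Nauk SSSR 32, 1941.
10. E. Mayr, A. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. Adv. Math. 46, 1982.
11. P. Olver. Non-associative local Lie groups. J. Lie Theory 6, 1996.
12. P. Pudlák, S. Buss. How to lie without being (easily) convicted and the lengths of proofs in propositional calculus. CSL, 1994.
13. T. Rosin, M. Ullrich, S. Hack. Associativity and commutativity in equality saturation. arXiv:2610.01198, 2026.
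14. D. Sleator, R. Tarjan, W. Thurston. Short encodings of evolving structures. SIAM J. Discrete Math. 5, 1992.
15. M. Sousa, I. Dillig. Cartesian Hoare logic for verifying k-safety properties. PLDI, 2016.
16. R. Statman. Lower bounds on Herbrand's theorem. Proc. Amer. Math. Soc. 75, 1979.
17. A. Urquhart. Hard examples for resolution. J. ACM 34, 1987.

## A Proof of Lemma 4.4

We choose $\pi$ at random among permutations whose graphs have no short cycles. The switching step is in the style of Erdős and Sachs [5].

**Girth.** Put $g=\lfloor\frac12\log h\rfloor$. A *switch* takes chords $pq$ and $p'q'$ at distance greater than $g$, and replaces them by $pq'$ and $p'q$. Each chord can be switched with all but $O(\sqrt h)$ others.

A cycle created by a switch either contains an old path between the two chords, or has length equal to the sum of the lengths of two old cycles. Suppose the girth is at most $g$. Switching a chord of a shortest cycle destroys that cycle and creates only longer ones. Repeating this shows that the set $\mathcal G$ of permutations with girth greater than $g$ is nonempty. The same observation shows that switches preserve $\mathcal G$.

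**Probabilities.** Choose $\pi$ uniformly from $\mathcal G$, and condition on the presence of fewer than $h/5$ given chords. A permutation containing a further chord $pq$ admits at least $3h/4$ switches of $pq$ that keep the given chords. The result determines the original permutation and the switch, through the new partners of $p$ and $q$. So $pq$ has conditional probability at most $4/(3h)$.

It follows that any $s\le h/5$ given vertices $p_i$ are all matched into a given set $Y$ with probability at most

$$\left(\frac{4|Y|}{3h}\right)^s.\tag{5}$$

**Small sets.** Let $|U|=u\le\alpha h$, and put $\lambda=\log(h/2u)\ge56$. Write $e(U)$ for the number of edges inside $U$. If $U$ consists of $r$ arcs of the cycle and contains $s$ chords, then $e(U)=u-r+s$.

There are at most $(2\mathrm eh/r)^r2^u$ sets of size $u$ with $r$ arcs, and at most $2^u$ choices of chord endpoints $p_i$ in each. Put $t=\lceil12u/\lambda\rceil$. By (5), the probability that some such set contains $r+t$ chords is at most

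$$\left(\frac{2\mathrm eh}r\right)^r4^u\left(\frac{2u}h\right)^{r+t}\le\left(\frac{4\mathrm eu}r\right)^r4^u\,2^{-12u}\le(16\mathrm e)^u2^{-12u}\le2^{-6u}.$$

Summing over $r\le u$ and $u\ge1$ gives less than $1/10$. Outside this event, $e(U)<u+12u/\lambda$ for every small set.

If $U$ induces a forest, then $e(U)\le u-1$. Otherwise $u>\frac12\log h$, so $1\le2u/\lambda$. In both cases $e(U)\le u-1+14u/\lambda$. Since $|\partial U|=3u-2e(U)$, claim 1 follows. It implies $|\partial U|\ge u/2+2$, which gives claim 2 for small sets.

**Large sets.** Suppose $\alpha h<|U|\le h$ and $|\partial U|<\varepsilon h$. Fix $U$ and the set of its vertices $p_i$ whose chords leave $U$. The boundary edges on the cycle determine $U$ up to complement. So there are at most $2^{\zeta h}$ choices, where $\zeta\to0$ as $\varepsilon\to0$.

The numbers of vertices $p_i$ and $q_i$ in $U$ differ by at most $\varepsilon h$. For small $\varepsilon$, the set $U$ therefore contains at most $0.6h$ vertices $q_i$, and at least $\lfloor\alpha h/4\rfloor$ specified vertices $p_i$ are matched to them. By (5), the total probability is at most $2^{\zeta h}\,0.8^{\lfloor\alpha h/4\rfloor}$. This tends to zero when $\varepsilon$ is sufficiently small.

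For large $h$, some $\pi$ avoids both bad events, and $\varepsilon h\ge3$. ∎

## B Proof of Lemma 5.3

Every side of every rule below contains exactly one state.

A *clock of length $E$* is a rule system with distinguished states $\mathsf{in},\mathsf{out},\mathsf{pre},\mathsf{post}$. After adding the *tick* $\mathsf{pre}\leftrightarrow\mathsf{post}$, it must satisfy two conditions.

- **(C1)** Some path from $\mathsf{in}$ to $\mathsf{out}$ uses the tick only forwards.
- **(C2)** Every path from $\mathsf{in}$ to a word with state $\mathsf{in}$ or $\mathsf{out}$ ends at the word $\mathsf{in}$ with net tick count $0$, or at the word $\mathsf{out}$ with net tick count $E$.

Prefixing the path of (C1) shows that paths from $\mathsf{out}$ behave in the same way, with net counts $-E$ and $0$.

**From a clock to macro rules.** Each of our macro rules has the form $\alpha+E\theta\leftrightarrow\beta+E\theta'$. Here $\alpha$ and $\beta$ are short words with one state each, and $\theta$ and $\theta'$ are short, disjoint, possibly empty multisets of counters.

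Take one clock on internal letters, without its tick. For each macro rule, add a fresh internal counter $r$ and the rules

$$\alpha\leftrightarrow\mathsf{in}+r,\qquad\mathsf{pre}+r+\theta\leftrightarrow\mathsf{post}+r+\theta',\qquad\mathsf{out}+r\leftrightarrow\beta.$$

Following the path of (C1) simulates the macro rule, which proves claim 1.

For claim 2, the path enters the clock at $\mathsf{in}$ or $\mathsf{out}$, carrying one counter $r$. Until it leaves, it can use only the clock's rules and the middle rule for this $r$. Erasing all non-clock letters gives a clock path in which the middle rule is the tick.

By (C2), the path leaves no clock letters behind. If it leaves by the rule it entered with, its net tick count is zero and the word is unchanged. Otherwise the count is $E$ or $-E$. Since $\theta$ and $\theta'$ are disjoint and counts stay nonnegative, its effect is then one application of the macro rule.

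**Building the clock.** A clock of length two, with counters $t$ and $t'$, is given by

$$\mathsf{in}\leftrightarrow\mathsf{pre}+t,\qquad\mathsf{post}+t\leftrightarrow\mathsf{pre}+t',\qquad\mathsf{post}+t'\leftrightarrow\mathsf{out}.$$

Given a clock of length $E$, take fresh states $\mathsf{in}',\mathsf{out}',\mathsf{pre}',\mathsf{post}',q$ and fresh counters $t,t'$. Use the construction above to implement

$$\mathsf{in}'\leftrightarrow q+Et,\qquad q+t\leftrightarrow q+t',\qquad q+Et'\leftrightarrow\mathsf{out}'.$$

For the second macro rule, $\theta$ and $\theta'$ are empty. Replace its middle rule by the two rules

$$\mathsf{pre}+r\leftrightarrow\mathsf{pre}',\qquad\mathsf{post}'\leftrightarrow\mathsf{post}+r.$$

Together with the new tick $\mathsf{pre}'\leftrightarrow\mathsf{post}'$, these act as the replaced rule. The preceding analysis still applies, reading $\mathsf{pre}'$ and $\mathsf{post}'$ as $\mathsf{pre}$ and $\mathsf{post}$. Each forward application of the second macro rule now makes $E$ net ticks of the new clock.

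From $\mathsf{in}'$, the macro rules reach exactly the words

$$\mathsf{in}',\qquad q+(E-s)t+st'\quad(0\le s\le E),\qquad\mathsf{out}',$$

with net tick counts $0$, $sE$ and $E^2$. This proves (C1) and (C2) for a clock of length $E^2$.

Each squaring adds a bounded number of letters and of rules of bounded length. After $i$ squarings, the length is $2^{2^i}$. ∎
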